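\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{\LARGE\bf Rules of the Road in Dense Traffic: An Exact Liveness Condition, and Tight Clearing Times for Cities with Bounded Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rules of the road of Cai, Phan-Minh, Chung and Murray keep vehicles safe at every density, but guarantee arrival only when the whole fleet is smaller than the shortest loop. We remove this restriction for vehicles that share a map and a clock, accept detours, and leave the road at their goals. The road is any directed graph of stopping cells without two-cycles. A maneuver sweeps no third cell, and vehicles advance only into vacant cells. We construct a periodic timetable, followed without communication, that delivers every vehicle in polynomial time from every resting state from which a central controller could deliver them all. We then consider strongly connected networks of bounded degree in which every maneuver lies on a loop of bounded length and conflicts with boundedly many others. On every such network, with $n$ cells and diameter $D$, the worst-case time to clear $1\le N\le n-2$ vehicles is $\Theta(N+D\log\frac{2n}{n-N})$. The lower bound holds for central controllers, and it is attained by a protocol in which only adjacent vehicles communicate. Without communication, time $O(n\log n)$ suffices on these networks.
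\end{abstract}

\section{Introduction}
A guarantee that every autonomous vehicle arrives matters most when the roads are crowded. It is also hardest to give there, because a vehicle may be waiting for free space that lies far beyond what it can see.

Shoham and Tennenholtz \cite{st} proposed to obtain such guarantees from social laws that bind all agents. Cai, Phan-Minh, Chung and Murray \cite{cai} gave a law of this kind for inertial vehicles. It is always safe. It is live when roads have at most two lanes per direction and $N<M-1$, where $N$ counts all agents and $M$ is the capacity of the smallest loop. The journal version \cite{caij} also assumes sparse traffic. Since $M$ is set by a single city block, the permitted density tends to zero as the city grows. Liveness beyond this regime is left open in \cite{cai}.

One approach to dense traffic is to stop loops from filling. Routes with acyclic dependencies do this, but not every network has them \cite{mm}. OpenRing \cite{openring} uses a coordinator to veto moves that would close a ring of full segments. It tolerates delays and arbitrary planners, but it must start from a state with no closed ring. In chip networks, DRAIN \cite{drain} removes deadlocks by periodically shifting packets along a fixed tour, whatever their destinations. Our timetable borrows this idea. Unlike packets, however, our vehicles cannot be shifted round a full loop.

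A second approach moves agents out of each other's way. PIBT \cite{pibt} brings every agent to its goal when every edge lies on a cycle, and Agarwal \cite{evr} extends it to all connected undirected graphs with the least possible number of vacancies. Both rotate full cycles and coordinate arbitrarily long chains of agents within a step. Without rotations, central feasibility is the subject of pebble motion, on undirected graphs \cite{wilson,kms} and on directed graphs \cite{wg,nebel}. The roles of one and two vacancies come from that theory, as do our tools for undoing a move and exchanging two agents. Makespan bounds are known for rearranging a fixed set of agents \cite{demaine,my}, where the number of vacancies never changes. On a road, every arrival frees a cell, and this changes the optimal time. Our fast protocol adapts the heap method for routing on trees \cite{prs} so that it collects these vacancies along with the agents.

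This paper makes three contributions, all under the assumptions of Section~\ref{sec:guar}: 1) a protocol without communication, for any number of lanes and unlimited arrivals at sources, that is live from exactly those resting states that a central controller can clear, 2) the order of the worst-case clearing time on every strongly connected network with bounded blocks and degree (Definition~\ref{def:city}) and for every $N\le n-2$, attained with messages between adjacent agents only, and 3) an $O(n\log n)$ clearing time on the same networks without messages. In return, and unlike \cite{cai}, we require agents to read a common clock and to accept detours.

\section{Discrete-Time Game}
As in \cite{cai}, agents move on a grid in discrete time steps. In each step every agent chooses an action, which occupies a set of grid points. Two agents \emph{collide} if these sets meet. The quasi-simultaneous game of \cite{cai} lets an agent see the choices of agents ahead of it before making its own. Our protocols do not use that information, so they can be played under any turn order.

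\section{Agent Class}
\subsection{Attributes and Backup Plan}
An agent has a position, a heading, a bounded velocity, a bounded acceleration and a goal. An agent on its goal may \emph{leave} the network. Its backup plan is to brake until it stops.

Our protocols start from a \emph{resting state}, in which agents stand on distinct stopping points. If the agents are initially moving and have safe backup plans that end on such points, they first execute those plans. Time $0$ is then a fixed time by which all braking is over.

\subsection{Perception}
An agent knows the map, the time, its position and its goal. It sees the traffic lights, and it sees whether the end point of a maneuver available to it is vacant. Only the convoy protocol of Section~\ref{sec:convoy} uses communication.

\section{Road Network Environment}
\begin{definition}[Road Network]
A road network is a directed graph $G=(V,A)$ with $n=|V|$. Its vertices, called \emph{cells}, are the grid points at which agents may stand. An arc $(u,v)$ is a legal maneuver from rest at $u$ to rest at $v$. Its \emph{footprint} is the set of grid points that it occupies, including $u$ and $v$. A \emph{source} is a cell with no incoming arc. Any cell may be a goal.
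\end{definition}

Normally the cells are the lane points outside intersections. An arc then advances one point, changes lane, or crosses a whole intersection. We will require that a footprint contain no third cell. If lane changes sweep further lane points, then at the places where lane changes are used these points must be left out of $V$ and kept clear, as an intersection is.

The words \emph{adjacent}, \emph{edge} and \emph{connected} refer to $G$ with directions ignored. A \emph{component} is a strongly connected component, and it is \emph{nontrivial} if it has more than one cell. A \emph{cut cell} of a component is a cell whose removal disconnects it.

\begin{definition}[City]\label{def:city}
An $(\ell,\Delta)$-\emph{city} is a strongly connected road network with $n>\ell$ in which every arc lies on a directed cycle of length at most $\ell$, every cell meets at most $\Delta$ arcs, and every footprint meets at most $\Delta$ other footprints. Its directed diameter is denoted by $D$.
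\end{definition}

The parameter $\ell$ measures the size of a block. A city has no sources. It models the core of a street map, where the goal of an agent is the cell at which it parks or turns off.

\section{The Agent Protocols}
Time is divided into \emph{slots}, each long enough to wait for a green light and drive one arc. In a slot, some arcs with pairwise disjoint footprints are \emph{open}. An agent may move only along an open arc whose head is vacant. The protocols differ in how open arcs are chosen.

\subsection{Timetables, Markers and Seats}
\begin{definition}[Timetable]
A timetable lists the open arcs of each slot and depends only on the map. An agent follows it by this rule. If it is on its goal, it leaves. Otherwise it takes the open arc out of its cell, provided that there is one, that its head is vacant, and that the goal is reachable from the head. In all other cases it stands still.
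\end{definition}

To design timetables we place \emph{markers} on cells that we intend to be vacant. A marker is \emph{true} if its cell is vacant. Every other cell carries a \emph{seat}, which holds one agent or none. Markers and seats are called \emph{items}, and markers are interchangeable.

Opening an arc $(u,v)$ inside a component, with a marker on $v$, is a \emph{marker move}. We record it as exchanging the items on $u$ and $v$. If the markers are true and all goals are reachable, then the markers stay true and each agent stays in its seat, whichever seats are occupied. The positions of all items are thus determined by the clock.

The Appendix provides three tools. A marker can be exchanged with any adjacent item of its component, with all other items restored (Lemma~\ref{lem:slide}). We call this a \emph{slide}. A fixed \emph{gathering list} vacates two known cells $r,s$ of a nontrivial component that has two vacancies, and vacates $r$ if it has one (Lemma~\ref{lem:gather}). In a city, two markers suffice to rearrange a connected set at will (Lemma~\ref{lem:perm}).

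\subsection{The Draining Timetable}
Number the components $K_1,\dots,K_m$ so that arcs between components go from lower to higher indices.

A \emph{sweep} of a component $K$, with at most two markers in $K$, treats in turn every seat $x$ of $K$ and every cell $u$ to which $x$ can be brought by marker moves. It brings $x$ to $u$ by a shortest sequence of marker moves. Then, for each arc $(u,v)$ out of $K$, it moves the markers of the component of $v$ off $v$, again by a shortest sequence, and opens $(u,v)$. Marker moves can be undone by slides, so the set of cells available to $x$ does not change during the sweep.

One period of the \emph{draining timetable} consists of an idle slot followed by phases $i=m,m-1,\dots,1$. Phase $i$ places two markers in each nontrivial $K_j$ with $j>i$. It then repeats the following \emph{pass} $|K_i|$ times.
\begin{enumerate}
\item For $k=0,1,2$, run the gathering list of $K_i$, mark the first $k$ of its cells $r,s$, and sweep $K_i$. If $K_i$ is trivial, sweep it once with no markers.
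\item Sweep $K_{i+1},\dots,K_m$ in this order.
\end{enumerate}
The period repeats forever. Agents present at the start of a period are \emph{active}. An agent that appears during a period waits on its source until the next period begins.

\subsection{The Convoy Protocol}\label{sec:convoy}
The second protocol is for cities. It moves many agents at once and reuses the space freed by those that leave.

Take a shortest-path spanning tree directed away from a root. Repeatedly cut off a minimal rooted subtree with at least three cells, and merge the at most two remaining cells into an adjacent piece. The pieces, called \emph{districts}, have between $3$ and $2\Delta+3$ cells. They form a rooted tree of depth at most $D$. The \emph{group} of a district consists of it and its children.

A \emph{convoy} is an agent, called its passenger, together with two vacancies of its district that are reserved for it. All other agents and vacancies are \emph{free}. Only passengers leave the network.

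The protocol repeats \emph{stages} of $4D$ \emph{rounds}, numbered from $0$. In round $t$, the districts whose depth has the parity of $t$ \emph{lead}. Their groups are disjoint. The group of each leading district $X$ does the following.
\begin{enumerate}
\item \emph{Board.} If $X$ is the root, $t<3D$, and the group has a free agent and two free vacancies, these form one convoy.
\item \emph{Forward.} If the group has a convoy whose goal is in $X$, the passenger is brought to its goal and leaves, and the three vacancies become free. If the goal is elsewhere, the convoy is placed in the child of $X$ whose subtree contains it.
\item \emph{Refill.} If the group now has $f$ free vacancies and $a$ free agents, at least $\min(2,f)$ of those vacancies and $\min(1,a)$ of those agents are placed in $X$.
\end{enumerate}
Lemma~\ref{lem:round} shows how adjacent agents carry out a round in a bounded number of slots.

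\section{Formal Guarantees}\label{sec:guar}
All results use the following assumptions.
\begin{enumerate}
\item $G$ has no self-loop and no pair of opposite arcs.
\item The footprint of an arc contains no cell other than its ends.
\item There is a $\sigma$ such that every agent can legally drive every arc within any $\sigma$ consecutive steps, including waiting for a light, if no other agent uses the footprint. A slot has $\sigma$ steps.
\item All agents follow the protocol, and their clocks, observations and messages are free of error.
\item The state at time $0$ is a resting state. New agents appear only between slots, at rest on vacant sources, and with reachable goals.
\end{enumerate}

We compare our protocols with controllers that know the whole state and need not use slots or stop between arcs.

\begin{definition}[Controller]\label{def:ctrl}
Assign to each agent its cell or, inside an intersection, the cell at which it will emerge. In each step, a controller advances the assigned cell of every agent along a directed path with at most $\bar v$ arcs, possibly none, where $\bar v\ge1$ is fixed. These paths, including their first cells, must be pairwise disjoint. A resting state is \emph{clearable} if, without new arrivals, some controller makes all its agents leave at their goals.
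\end{definition}

Thus a controller may use only space that is vacant at the start of the step, and it may not store agents in intersections. Our protocols are controllers in this sense.

\subsection{Safety Guarantee}
\begin{theorem}[Safety]
Under any timetable, and under the convoy protocol, no collision occurs.
\end{theorem}
\begin{proof}
Suppose that a slot starts in a resting state. Moving agents have disjoint footprints. The only cells in the footprint of a moving agent are its own cell and a vacant one, so the footprint contains no standing agent. By Assumption 3 the slot ends in a resting state. New agents preserve this property, and the claim follows by induction.
\end{proof}

\subsection{Liveness Guarantees}
An \emph{exit cell} of an agent in a component $K$ is a cell of $K$ that is its goal, or is the tail of an arc out of $K$ from whose head its goal is reachable. We call $K$ \emph{drainable} if its agents can all be removed by two operations: moving an agent along an arc of $K$ into a vacant cell, and removing an agent that stands on one of its exit cells.

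\begin{theorem}[Liveness]\label{thm:live}
For every road network, the draining timetable can be computed in polynomial time and has a period of $O(n^6)$ slots. For an initial resting state, the following are equivalent.
\begin{enumerate}
\item[(a)] The state is clearable.
\item[(b)] Every component is drainable.
\item[(c)] Under the draining timetable, for every sequence of new arrivals, every agent leaves at its goal within two periods of its appearance.
\end{enumerate}
\end{theorem}

In outline, moves inside a component can be undone, so they never destroy drainability. The timetable lets no agent into a component until that component has been emptied. Each pass then delivers at least one agent, if any remain in its components. The full proof is in the Appendix.

\begin{corollary}[Density Threshold]\label{cor}
Suppose that all goals are reachable. Then (c) holds if every nontrivial component $K$ initially contains at most $|K|-2$ agents, or at most $|K|-1$ if $K$ has no cut cell. For every such $K$, one more agent allows a state that is not clearable.
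\end{corollary}

When the cells are the lane points outside intersections, every nontrivial component contains a loop and so has at least $M$ cells. The condition $N<M-1$ of \cite{cai} is then a special case of the corollary. The capacity of the smallest loop is replaced by that of a whole component, and the condition is needed only at time $0$.

\subsection{Clearing Time Guarantees}
From here on, constants in statements about cities depend only on $\ell,\Delta,\sigma$ and $\bar v$.

\begin{theorem}[Optimal Clearing Time]\label{thm:time}
Let $G$ be an $(\ell,\Delta)$-city, let $1\le N\le n-2$, and put
\[
\Phi=N+D\log\frac{2n}{n-N}.
\]
\begin{enumerate}
\item[(a)] The convoy protocol clears every resting state with $N$ agents in $O(\Phi)$ steps. Agents do not know $N$. Each uses $O(\log n)$ bits of memory besides tables computed from the map, and sends $O(\log n)$ bits per slot to agents on adjacent cells only.
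\item[(b)] For every placement of $N$ agents on $G$, there are goals for which every controller needs $\Omega(\Phi)$ steps.
\end{enumerate}
\end{theorem}

For (a), the refill rule makes the district tree a heap for agents and for vacancies at once. A stage that starts with $N'$ agents and $h'$ vacancies therefore delivers at least $\min(N',\lfloor h'/2\rfloor,D)$ agents. For (b), the distance driven in a step is at most the number of vacancies. If all goals are far away, this number cannot grow faster than by a constant factor every $\Theta(D)$ steps.

\begin{theorem}[Clearing Without Communication]\label{thm:silent}
Every $(\ell,\Delta)$-city has a timetable of $O(n\log n)$ slots that clears every resting state with at most $n-2$ agents.
\end{theorem}

Here pairs of markers carry seats past every cell. These seats are then known to be empty and become markers themselves. Both theorems are proved in the Appendix.

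The guarantee for a convoy stage holds from any resting state. The agents may therefore drive by any other safe protocol for $O(D)$ steps between stages, provided that they end at rest on cells. The time bound in Theorem~\ref{thm:time}(a) is unaffected.

\section{Examples}
We report no simulations, and instead evaluate the bounds on three maps. The first two have blocks of fixed size, one lane in each direction, and all turns except U-turns.

On a $k\times k$ grid of blocks with $k\ge2$, we have $n=\Theta(k^2)$ and $D=\Theta(k)$. The sparse condition admits $O(1)$ agents. Theorem~\ref{thm:time} admits any $N\le n-2$, with worst-case clearing time $\Theta(N+k)$.

On a long row of blocks, $D=\Theta(n)$. With two vacancies the worst-case clearing time is $\Theta(n\log n)$. The bound of Theorem~\ref{thm:silent} is therefore the best possible in terms of $n$ alone, even for central controllers.

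A single directed cycle shows that bounded blocks are needed. Leave two cells vacant, and let each goal be the cell just behind its agent. Until the first agent leaves, the distances driven by any two agents differ by at most two. At least $(n-2)(n-3)$ arcs are driven by then, at most two per step, so clearing takes $\Omega(n^2)$ steps.

\section{Conclusion and Future Work}
For agents with a common map and clock that accept detours, sparse traffic is not needed for liveness. A fixed timetable succeeds from every clearable resting state. In cities, messages between neighbors match the worst-case time of central control up to a constant factor.

That factor grows with the block size, and we have not optimized it. The optimality holds for each city and each $N\le n-2$, but not for each choice of goals. It remains to find protocols that are near-optimal on every instance, to determine the clearing time for unbounded blocks, and to tolerate delays and agents that do not cooperate.

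\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Liveness Lemmas}
The first lemma is the reversibility observation in \cite{nebel}, who also credits Ardizzoni et al. We state it in a form that does not depend on which seats are occupied.

\begin{lemma}[Slides]\label{lem:slide}
Let $(u,v)$ lie on a directed cycle $C$ of length $q$. A marker on either end of the arc can be exchanged with the item on the other end, with all other items restored, by fewer than $q^2$ marker moves on $C$.
\end{lemma}
\begin{proof}
If the marker is on $v$, one move suffices. If it is on $u$, move it backwards round $C$ a total of $q(q-1)$ times. Every $q-1$ such moves \emph{rotate} $C$: each item on $C$, including the marker, advances one place. The whole sequence is therefore the identity. Its last move exchanges the items on $u$ and $v$, so omitting that move gives the required exchange.
\end{proof}

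In particular, a move of an agent inside a strongly connected set can be undone inside that set, by using the cell just vacated as the marker.

Two markers in a connected set $S$ can be placed on any two cells of $S$ by $O(|S|)$ slides within $S$. To relocate one marker, slide it along a path. If the other marker lies on the path, send that one to the destination and put the first in its place.

\begin{lemma}[Gathering]\label{lem:gather}
Every nontrivial component $K$ has distinct cells $r,s$ and a list of fewer than $2|K|$ of its arcs with the following property. Suppose that all agents in $K$ have reachable goals and the arcs are opened one at a time. Afterwards $r$ is vacant if $K$ had a vacancy, and both $r$ and $s$ are vacant if it had at least two.
\end{lemma}
\begin{proof}
Take a spanning out-tree of $K$, with root $\rho$ and a leaf $r\ne\rho$. Let $s$ follow $r$ on a shortest path from $r$ to $\rho$. Then $s$ reaches all of $K\setminus\{r\}$ without using $r$. Hence $K$ has a spanning out-tree with root $r$ in which $s$ is the only child of $r$.

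Open the arcs of this second tree in order of decreasing depth. Suppose that the subtree of a cell $u$ initially has a vacancy. We claim that $u$ is vacant once its outgoing tree arcs have been opened. Indeed, either $u$ was vacant already, or by induction some child is vacant when the arc to it opens. The arc into $u$ opens only later.

One run through the tree thus vacates $r$. In a second run $r$ stays vacant, and a second vacancy lies in the subtree of $s$, so $s$ is vacated too.
\end{proof}

The next lemma is a local version of the two-vacancy exchange of pebble motion \cite{kms}. We give a proof because we must control where the moves take place.

\begin{lemma}[Local Rearrangement]\label{lem:perm}
Suppose that every arc of a component $K$ lies on a directed cycle of length at most $\ell<|K|$. Every connected $S\subseteq K$ with $|S|\ge2$ has a strongly connected \emph{region} $R(S)\supseteq S$, within undirected distance $\ell$ of $S$, with the following property. If $S$ holds two markers, any rearrangement of the items of $S$ can be made by moves of these markers in $R(S)$, with all items outside $S$ restored.
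\end{lemma}
\begin{proof}
Call a directed cycle \emph{short} if its length is at most $\ell$. Let $R_1$ be the union of the short cycles meeting $S$, and let $R(S)$ be the union of those meeting $R_1$. This set is strongly connected and lies within distance $\ell$ of $S$. All slides below use edges with an end in $R_1$, so Lemma~\ref{lem:slide} performs them inside $R(S)$. Any further markers are treated as seats.

Call two seats \emph{exchangeable} if slides can transpose them and restore everything else. Preliminary slides do not affect this property, because they can be undone after the transposition. The property is transitive, since $(a\,c)=(a\,b)(b\,c)(a\,b)$.

\emph{1) A star.} Suppose that a cell and three of its neighbors hold both markers and seats $a,b$. Place $a$ and $b$ on two leaves. Move $a$ through the center to the third leaf, then $b$ to the old place of $a$, then $a$ to the old place of $b$. So $a,b$ are exchangeable.

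\emph{2) A cycle.} Suppose that $a,b$ are consecutive on a short cycle $C\subseteq R_1$, one marker is on $C$, and the other is on a cell $z\notin C$ adjacent to some $w\in C$. Slide the first marker along $C$, avoiding $a$ and $b$, until it is next to $a$. Rotate $C$ until $a$ is on $w$. Now step 1 applies at $w$.

\emph{3) Four connected cells.} Suppose that four connected cells of $S$ hold $a,b$ and both markers. If they span a star, use step 1. Otherwise they contain a path $p_1p_2p_3p_4$. Slide the markers to $p_1,p_4$, with $a$ on $p_2$ and $b$ on $p_3$, say. Take a short cycle $C$ through the edge $p_2p_3$. It has at least three cells by Assumption 1. There are three cases.
\begin{itemize}
\item Exactly one of $p_1,p_4$ is on $C$. Then step 2 applies.
\item Both are on $C$. Since $|C|<|K|$, some $w\in C$ has a neighbor $z\notin C$. Rotate a marker to $w$ and slide it to $z$. Then step 2 applies.
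\item Neither is on $C$. Let $y\ne p_2$ be the other neighbor of $p_3$ along $C$. Slide $a$ to $p_1$ and $b$ to $p_2$. Slide the seat on $y$ through $p_3$ to $p_4$. Return $b$ to $p_3$ and $a$ to $p_2$. The markers are now on $p_1$ and $y$, and step 2 applies.
\end{itemize}

\emph{4) All of $S$.} If $|S|\le3$, placing the markers determines the arrangement. Otherwise slide them into a connected set $S'\subseteq S$ of four cells. We enlarge $S'$ while keeping its seats mutually exchangeable. Let $x\in S\setminus S'$ be adjacent to $S'$. Choose three connected cells of $S'$ that include a neighbor of $x$, and slide the markers into them within $S'$. By step 3, the seat on $x$ is exchangeable with a seat of $S'$, so $x$ can be added.

Hence all seats of $S$ are mutually exchangeable. Slide the markers to their target cells within $S$, and sort the seats by transpositions.
\end{proof}

\begin{lemma}[Transport]\label{lem:trans}
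In a nontrivial component $K$ with two markers, marker moves can bring any seat to any cell. One marker suffices if $K$ has no cut cell.
\end{lemma}
\begin{proof}
If $K$ has a spanning directed cycle, rotate it. Otherwise Lemma~\ref{lem:perm} applies with $S=K$ and $\ell=|K|-1$. If there is no cut cell, a single marker can be slid to any neighbor of the seat without disturbing it. One more slide moves the seat to that neighbor, and we repeat.
\end{proof}

\subsection{Liveness Proof}
We prove Theorem~\ref{thm:live} and then Corollary~\ref{cor}.

\begin{proof}
\emph{1) Length.} One seat and at most two markers have at most $n^3$ joint positions, and two markers have at most $n^2$. Breadth-first search finds the required shortest sequences. Each pair of a seat and a cell thus costs $O(n^3)$ slots, including the at most $n$ arcs out of that cell. A pass costs $O(n^5)$ slots, and a period has $n$ passes.

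\emph{2) (c) implies (a).} The timetable is a controller.

\emph{3) (a) implies (b).} The paths used by a controller in one step are disjoint, so they can be driven one after another, one arc at a time. In a clearing motion, keep only the agents that start in $K$. Remove each when it leaves the network or is about to cross out of $K$. At that moment it is on one of its exit cells. Hence $K$ is drainable.

\emph{4) Invariants.} Now assume (b). All goals are then reachable, and the agents' rule keeps them reachable. Waiting agents stand on cells with no incoming arc, so they obstruct nobody. In steps 4--6, ``agent'' means active agent.

We show by downward induction that $K_i,\dots,K_m$ contain no agent after phase $i$. When the phase starts, $K_{i+1},\dots,K_m$ contain none, so their markers are true. They stay true, because an arc between components opens only when its head has no marker.

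No arc entering $K_i$ from another component opens before phase $i$ ends. Moves inside $K_i$ can be undone by Lemma~\ref{lem:slide}, and deleting an agent preserves drainability. So $K_i$ is drainable throughout the phase.

The phase starts with at most $|K_i|$ agents in $K_i,\dots,K_m$. It therefore suffices to show that in every pass that starts with an agent in these components, one of these agents leaves the network. Suppose that none does.

\emph{5) The later components stay empty.} Suppose that some $K_j$ with $j>i$ has an agent when its sweep begins, and take the largest such $j$. An agent can cross out of a component only during a sweep of that component. Hence the components after $K_j$ contain no agent during the sweep of $K_j$, and no agent crosses into them.

By Lemma~\ref{lem:trans}, or trivially if $|K_j|=1$, the sweep brings the seat of an agent of $K_j$ to one of that agent's exit cells. There the agent leaves the network, or takes an arc with a vacant head into a later component. Both are contradictions.

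\emph{6) The component $K_i$.} By step 5, the later components contain no agent during the sweeps of $K_i$, and no agent crosses into them. So $K_i$ has a fixed nonempty set of agents and a fixed number $h$ of vacancies. Consider the sweep with $k=\min(h,2)$. Its markers are true by Lemma~\ref{lem:gather}.

Marker moves can bring some agent to one of its exit cells. For $h\ge2$ this is Lemma~\ref{lem:trans}. For $h\le1$, every vacancy carries a marker, so all moves before the first removal in a draining sequence are marker moves. The sweep treats this seat and this cell. The agent then leaves or crosses out of $K_i$, a contradiction. This completes the induction.

\emph{7) Later periods.} All active agents have left by the end of the period. The remaining agents stand on sources and have reachable goals, so (b) holds again. Every agent becomes active within one period and leaves within the next. This proves (c).

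\emph{8) The corollary.} Under the stated bounds, Lemma~\ref{lem:trans} brings the agents of a nontrivial component to exit cells one at a time. A trivial component is drainable because goals are reachable. So (b) holds.

For sharpness, give all agents of $K$ goals in $K$. No path returns to $K$ after leaving it, so the only exit cell of an agent is its goal. If $K$ is full and no agent is on its goal, no operation is possible.

If $K$ has a cut cell $c$, fill every cell except $c$. Give each agent a goal in a different connected part of $K\setminus\{c\}$ from its own. When an agent steps onto $c$, the only vacancy is in the part it came from, and it stays there until the agent moves again. The agent can therefore only return to that part. No agent reaches its goal, and $K$ is not drainable.
\end{proof}

\subsection{Clearing Time Lemmas}
In the rest of the Appendix, $G$ is an $(\ell,\Delta)$-city, and ``bounded'' means bounded in terms of $\ell$ and $\Delta$.

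\begin{lemma}[Parallel Execution]\label{lem:color}
Consider connected sets of bounded size, each containing its own distinct representative cell. Their regions can be colored with a bounded number of colors so that arcs in different regions of one color have disjoint footprints.
\end{lemma}
\begin{proof}
Each region lies within bounded distance of its representative. So a region has boundedly many arcs, and a cell lies in boundedly many regions. Each footprint meets at most $\Delta$ others. The conflict graph of the regions therefore has bounded degree, and greedy coloring suffices.
\end{proof}

\begin{lemma}[One Round]\label{lem:round}
A round of the convoy protocol can be executed in a fixed bounded number of slots, with the memory and messages stated in Theorem~\ref{thm:time}. A passenger that boards in round $t$ leaves by round $t+D$.
\end{lemma}
\begin{proof}
\emph{1) Convoys.} By induction, at the start of a round every convoy lies in a leading district other than the root, its goal is in the subtree of that district, and no district has two convoys. Each group thus handles at most one convoy. A convoy descends one level per round, which gives the last claim. In particular, no convoy survives its stage.

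\emph{2) The required moves exist.} A group is connected and has bounded size. If it has at least two vacancies, use two as markers and apply Lemma~\ref{lem:perm}, once before and once after a passenger leaves, if one does. The target arrangement exists because every district has at least three cells.

A group with fewer than two vacancies has no convoy, and its leading district $X$ contains agents. The only possible task is to bring a single vacancy from a child into $X$. Take the path of the spanning tree that leads from a cell of $X$ into that child and down to the vacancy. Advance the agents on it, front first.

In all cases the moves stay in the region $R$ of the group, and everything outside the group is restored.

\emph{3) The agents can find the moves.} Color the regions by Lemma~\ref{lem:color} and treat the colors in turn. Within a region, at most one arc is open per slot.

When the turn of $R$ comes, each agent in $R$ records its cell, its goal, and whether it is a passenger. Fix a spanning tree of $R$ directed towards a root, and open its arcs in sequence $|R|^2$ times over. Agents take these arcs whenever the head is vacant. Every move lowers the sum of the agents' depths, which is initially less than $|R|^2$. So at the end no move is possible, and the occupied cells, if any, form a subtree containing the root.

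The agents of $R$ are now connected through adjacent cells. After $|R|$ exchanges of messages, each has all the records. These amount to $O(\log n)$ bits, and the recorded cells serve as identifiers.

The packing moves can be undone inside $R$ by Lemma~\ref{lem:slide}. By step 2, some sequence of moves in $R$, including the departure of the passenger where required, therefore leads from the packed arrangement to the required one. All agents select the same shortest such sequence by a fixed rule, and execute it. Its length is bounded because $|R|$ is bounded. Padding with idle slots gives every color the same duration.
\end{proof}

\begin{lemma}[One Stage]\label{lem:stage}
A stage that starts with $N'$ agents and $h'$ vacancies delivers at least $p=\min(N',\lfloor h'/2\rfloor,D)$ agents.
\end{lemma}
\begin{proof}
\emph{1) Tags.} For the analysis, put a tag on each initial vacancy. A boarding deletes two tags of the root's group, or all of them if there are fewer. After a group has acted, redistribute its tags over distinct free vacancies of the group, using those of the leading district first. This is possible because the group never has more tags than free vacancies. No tags are created, and no passenger becomes a free agent.

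Call a district $X$ \emph{stocked} if both of the following hold.
\begin{itemize}
\item $X$ has at least two tags, or no district strictly below $X$ has a tag.
\item $X$ has a free agent, or no district strictly below $X$ has one.
\end{itemize}

\emph{2) A district of height $j$ is stocked after every round $t\ge j$ in which it leads.} Leaves are always stocked. Let $X$ have height $j\ge1$ and lead in round $t\ge j$. Its children led in round $t-1$, so by induction they are stocked when round $t$ starts.

Suppose that the group of $X$ has at least two tags after any boarding. Then the refill puts two tags in $X$. Suppose instead that it has fewer, and that $X$ is not the root. Then no child started with two tags, so there are none strictly below the children. The refill puts the group's only tag, if any, in $X$.

Likewise, for $X$ other than the root, either the group has a free agent and $X$ receives one, or there is no free agent in or below the children. Groups further down only rearrange their own tags and free agents, so they do not affect these conclusions.

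This proves the assertion for every district other than the root. The root is excluded from the assertion, because boarding can use up its stock, and step 3 uses only its children.

\emph{3) Boarding.} Let $t$ be even with $D\le t<3D$, and suppose that fewer than $p$ convoys have boarded so far. At least two tags and one free agent remain in the city. The children of the root have height at most $D-1$ and led in round $t-1$, so they are stocked.

If the root's group had fewer than two tags, there would be no tag below the children, and hence fewer than two in all. So it has two tags, and thus two free vacancies. By the same argument it has a free agent. A convoy therefore boards in round $t$.

There are $D\ge p$ such rounds, so at least $p$ convoys board. By Lemma~\ref{lem:round}, all their passengers leave by round $4D-1$.
\end{proof}

\subsection{Clearing Time Proofs}
We first prove Theorem~\ref{thm:time}. Put $h=n-N\ge2$.

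\begin{proof}
\emph{1) Upper bound.} By Lemma~\ref{lem:stage}, each stage delivers all remaining agents, or at least $D$ agents, or at least $\lfloor h'/2\rfloor\ge h'/3$ agents. The first case occurs once and the second at most $N/D$ times. The third multiplies the number of vacancies by at least $4/3$, so it occurs at most $\log_{4/3}(n/h)$ times. A stage takes $O(D)$ steps by Lemma~\ref{lem:round}. The total is
\[
O\bigl(D+N+D\log(n/h)\bigr)=O(\Phi).
\]

\emph{2) A common goal.} If all agents have the same goal, at most one is on it at any time. Clearing then takes at least $N-1$ steps.

\emph{3) Distant goals.} Write $\delta$ for directed distance, and choose $x,y$ with $\delta(x,y)=D$. Every arc lies on a cycle of length at most $\ell$, so every cell $u$ satisfies
\[
D\le\delta(x,u)+\delta(u,y)\le(\ell-1)\delta(u,x)+\delta(u,y).
\]
We can thus give every agent a goal, $x$ or $y$, at distance at least $d=\lceil D/\ell\rceil$. Let a controller clear this state in $T$ steps. Clearly $T\ge d/\bar v$.

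Let $W_t$ be the total number of arcs driven in the first $t$ steps. At most $W_t/d$ agents have left by time $t$, so at most $z_t=h+W_t/d$ cells are vacant. By Definition~\ref{def:ctrl}, the arcs driven in the next step end at distinct cells that are vacant at time $t$. Hence $W_{t+1}-W_t\le z_t$, that is,
\[
z_{t+1}\le(1+1/d)\,z_t.
\]
Since $z_0=h$ and $z_T\ge h+N=n$, we get $T\ge d\ln(n/h)$.

One of the two choices of goals therefore needs at least $\max\{N-1,\,d/\bar v,\,d\ln(n/h)\}=\Omega(\Phi)$ steps.
\end{proof}

For Theorem~\ref{thm:silent} we use two classical facts. The vertices of a connected graph can be listed as $c_1,\dots,c_n$ with consecutive vertices at distance at most three \cite{sek}. Odd--even transposition sort, which alternately compares the neighboring pairs at odd and at even positions and exchanges those that are out of order, sorts $q$ objects in $q$ rounds \cite{knuth}.

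\begin{proof}
\emph{1) Start.} Fix such a list of the cells. By Lemmas~\ref{lem:gather} and~\ref{lem:slide}, $O(n)$ slots put true markers on $c_1,c_2$. Suppose now that true markers fill $c_1,\dots,c_k$ with $2\le k<n$, and put $p=\min(\lfloor k/2\rfloor,n-k)$. We extend them to $c_1,\dots,c_{k+p}$ in $O(n)$ slots. Each extension reaches $n$ or multiplies $k$ by at least $4/3$, so $O(\log n)$ extensions empty the city.

\emph{2) Blocks.} Along the list, join the first $2p$ markers into $p$ blocks of two. Every other item is a single block. Later a pair and a seat will be joined into a block of three.

Two neighboring blocks, not both single, lie in a connected set of bounded size and contain two markers. Lemma~\ref{lem:perm} exchanges them and restores all other items. By Lemma~\ref{lem:color}, any round of disjoint exchanges of this kind takes boundedly many slots. Odd--even transposition sort therefore achieves, in $O(n)$ slots, any order of the blocks that preserves the order of the single blocks, since it never exchanges two of those.

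\emph{3) The tour.} Reorder the blocks so that each pair immediately precedes a different seat, and join each pair and its seat into a \emph{triple}. Move the triples to the left end of the list. There, run $2p$ odd--even rounds among the triples, exchanging every compared pair. Each triple travels to one end of the row of triples, turns, and travels to the other, so each occupies $c_1,c_2,c_3$ at some time. Move the triples to the right end and do the same. Finally return them to the left end.

Before and after every one of these rounds, let the seat of each triple visit all three cells of the triple. By Lemmas~\ref{lem:perm} and~\ref{lem:color}, this adds boundedly many slots per round.

\emph{4) New markers.} Each triple has been at both ends of the list, and it shifts by at most three places per round. Its seat has therefore visited every cell. Any agent in that seat has stood on its goal and left. The $p$ seats are now empty and can be declared true markers. The single markers are still the first single blocks, so true markers fill $c_1,\dots,c_{k+p}$.

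All these moves depend only on the map, so they form a timetable.
\end{proof}

\end{document}
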